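\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{When Gradient Algorithms Cannot Tell a Count Sketch\\ from a Gaussian Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketched gradient algorithms are usually analyzed with a Gaussian sketch and run
with a Count Sketch. Tang, Golbabaee and Davies observed that the two behave alike
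on tall data, and asked which properties of the data are responsible. We answer
this question for sketch size $m$ proportional to the dimension $d$. Under a
condition on the leverage of small sets of rows, the two sketches can be coupled so
that the iterates themselves agree asymptotically, over any fixed number of steps.
This holds for every convex constraint and, more generally, for every gradient
method with Lipschitz updates. No assumption on separability or conditioning is
needed. Leverage scores of order $o(m^{-1/2})$ always suffice, and this order is
sharp. For each individual matrix with comparable leverage scores, the condition is
necessary up to a logarithm. We also show that the sketched matrices themselves can
be coupled only once the sample size reaches about $md$, whereas on generic data
the iterates already agree at sample size about $m$, up to logarithms.
\end{abstract}

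\section{Introduction}

A large constrained Least-squares problem can be compressed by a random sketch and
then solved by projected gradient descent. Tang, Golbabaee and Davies \cite{TGD}
call this method the \emph{Gradient Projection Classical Sketch} (GPCS). For a
Gaussian sketch, they proved that it converges linearly to a neighborhood of the
ground truth once the sketch size exceeds a squared Gaussian width. A Gaussian
sketch is expensive to apply, so their experiments used the Count Sketch \cite{CW},
which needs one addition per nonzero entry of the data.

Comparing the two, they found that the curves of computational cost against sketch
size approach each other as the sample size $n$ grows. They left open how this
depends on $n$, the dimension, the conditioning, and the singular values and
vectors of the data \cite[Section 5.2]{TGD}.

Embedding guarantees do not settle the question. They give upper bounds on the error
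under each sketch, while the experiment says that the errors are \emph{equal}. We
prove this equality for the whole trajectory, and we identify the property of the
data on which it depends.

\section{Background}

Given $A\in\R^{n\times p}$, observations $y=Ax^\star+w$ and a closed convex set
$\K$, the sketched problem is
\begin{equation}\label{eq:CS}
\min_{x\in\K}\ \tfrac12\|S(Ax-y)\|^2,\qquad S\in\R^{m\times n}.
\end{equation}
The $i$th column of a \emph{Count Sketch} is $\sigma_ie_{\pi(i)}$, where the signs
$\sigma_i$ and the buckets $\pi(i)\in\{1,\dots,m\}$ are independent and uniform. A
\emph{Gaussian sketch} has independent $\mathcal N(0,1/m)$ entries. Unmarked norms
are Euclidean or operator norms.

Let the columns of $U\in\R^{n\times d}$, $d\le p+1$, be an orthonormal basis for the
span of $y$ and the columns of $A$. Write $u_i$ for the rows of $U$. From now on $S$
is a Count Sketch and $G\in\R^{m\times d}$ is a Gaussian sketch of $U$. The two
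sketches enter \eqref{eq:CS} only through
\[
W=U^TS^TSU\qquad\text{and}\qquad W_G=G^TG .
\]

For fixed $m$ and $d$, a central limit theorem for $SU$ is given in \cite{AAR}. In
high dimension, Bourgain, Dirksen and Nelson \cite{BDN} bound the distortion of
sparse sketches on general sets, up to logarithmic factors. The singular values of
sparse sketches are now well understood \cite{BvH,CDDR,Hei}, but they do not
determine the path of a projected method. Oymak and Tropp \cite{OT} prove
universality of restricted minimum singular values for matrices with independent
entries. The recent sharp analysis of sketched Least-squares in \cite{EW} treats
Gaussian and random orthonormal sketches, and supports universality by experiments.

For Gaussian matrices, state evolution describes iterations with arbitrary Lipschitz
updates \cite{BMN,GTMKZ}. Its extensions to other matrices restrict the updates.
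They must act coordinatewise in \cite{BLM,DLS,BHX}. In the work of Lovig, Wang and
Fan \cite{LWF}, which is the closest to ours, the matrix has independent entries and
the updates must be approximable by polynomials with a bounded composition property.
Some restriction is unavoidable in that setting, because multiplying by a coordinate
vector reveals the law of the entries. A general convex projection comes with none
of these properties.

\subsection{Main contributions}
\begin{itemize}
\item We prove that all Lipschitz gradient methods follow the same trajectory under
the two sketches, under a condition on the left singular subspace alone
(Theorem~\ref{T1}). To our knowledge this is the first universality theorem for a
sparse sketch that allows arbitrary non-separable updates.
\item We show that the condition is sharp in the worst case. For each matrix with
comparable leverage scores, it is necessary up to a logarithm (Theorem~\ref{T2}).
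\item We determine, up to logarithms, the sample size at which $SU$ itself can be
coupled with $G$ (Theorem~\ref{T3}). This gives explicit bounds that also cover
$m\ll d$.
\end{itemize}

\section{Sketched gradient methods}

\begin{algorithm}[h]
Draw the sketch and form $SA$, $Sy$; set $x_0=0$\;
\For{$k=0,\dots,T-1$}{$x_{k+1}=\mathcal P_\K\big(x_k-\eta(SA)^T(SAx_k-Sy)\big)$\;}
\caption{GPCS \cite{TGD}}
\end{algorithm}

GPCS is one member of the following class.

\begin{definition}\label{D1}
A $(T,\Lambda)$-method is a list of $\Lambda$-Lipschitz maps
$F_t:\R^{(t-1)d}\to\R^d$, $1\le t\le T$, with $\|F_t(0)\|\le\Lambda$. Its trajectory
$r(W)=(r_1,\dots,r_T)$ is defined by
\[
z_t=F_t(r_1,\dots,r_{t-1}),\qquad r_t=Wz_t .
\]
\end{definition}

For GPCS, assume $0\in\K$, $\|A\|\le1$, $\|y\|\le1$ and $\eta=O(1)$, and put
$z_{k+1}=U^T(Ax_k-y)$. Then $x_{k+1}=\mathcal P_\K(x_k-\eta A^TUr_{k+1})$. So the
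iterates and the queries $z_t$ are Lipschitz functions of the trajectory, with
constants that involve neither $\K$ nor the conditioning of $A$. The same holds for
proximal gradient descent, for FISTA \cite{BT} with preset steps, and for methods
that replace the projection by a Lipschitz denoiser.

\section{Convergence analysis}

We let $m\to\infty$. The data, the dimensions and the maps $F_t$ may all depend on
$m$, while $T$ and $\Lambda$ are fixed.

\begin{definition}
The leverage of order $k$ is $\ell_k=\max_{|I|\le k}\|U_I\|^2$, where $U_I$ consists
of the rows indexed by $I$. We write $\ell=\ell_1$ for the largest leverage score.
\end{definition}

Thus $\ell_k$ is the largest share of the energy of a vector in the range of $U$
that $k$ samples can carry. We have $\ell\ge d/n$ and $\ell_{jk}\le j\ell_k$.

\begin{definition}
Two sequences of random vectors are equivalent, written $V\simeq V'$, if they can be
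coupled so that $\|V-V'\|\to0$ in probability.
\end{definition}

\begin{theorem}\label{T1}
Suppose that $d=O(m)$, that $\ell\log^4m\to0$, and that
\begin{equation}\label{eq:H}
\ell_{\lceil m\ell\rceil}\to0 .
\end{equation}
Then $r(W)\simeq r(W_G)$ for every sequence of $(T,\Lambda)$-methods. Both conditions
on the leverage hold whenever $\ell\sqrt m\to0$.
\end{theorem}

All proofs are in the appendix. The last assertion follows from
$\ell_{\lceil m\ell\rceil}\le\ell+m\ell^2$. Writing $x^G_k$ for the iterates under
the Gaussian sketch, we obtain at once:

\begin{corollary}\label{C1}
Under the assumptions of Theorem~\ref{T1}, GPCS satisfies
$(x_1,\dots,x_T)\simeq(x_1^G,\dots,x^G_T)$ for every closed convex $\K\ni0$.
\end{corollary}

The sketched residual $S(Ax_k-y)$ need not look Gaussian here. If
$m^{-1}\ll\ell\ll m^{-1/2}$, it can vanish in all but $o(m)$ coordinates. The
gradient is nevertheless equivalent to the Gaussian one.

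Condition \eqref{eq:H} reflects a real obstruction.

\begin{theorem}\label{T2}
\emph{(a)} Suppose that $d\asymp m$ and that $\liminf\ell_k>0$ for some
$k=o\big(md/(n\log m)\big)$. Then there are unit vectors $z$ with
$Wz\not\simeq W_Gz$.

\emph{(b)} For every $c>0$ there are noiseless instances with $d=m$, convex $\K$ and
all leverage scores equal to $1/\lceil c\sqrt m\rceil$, and constants $a_1<a_2$, such
that with probability tending to one
\[
\|x_1-x^\star\|<a_1<a_2<\|x_1^G-x^\star\| .
\]
\end{theorem}

By part (b), the condition $\ell\sqrt m\to0$ cannot be weakened as a condition on
$\ell$ alone. Now suppose that $d\asymp m$, $n\gg m\log^4m$ and $\ell=O(d/n)$. Then
Theorem~\ref{T1} and part (a) give a criterion for each individual matrix. The
trajectories are equivalent if $\ell_k\to0$ for $k=\lceil md/n\rceil$, and only if
$\ell_k\to0$ for all $k=o(md/(n\log m))$.

The key step in Theorem~\ref{T1} is Lemma~\ref{L2}. After a small Gaussian smoothing,
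\emph{every} Lipschitz map responds linearly to the insertion of one row of the
sketch, even when that row carries an unusually large residual. The lemma uses a
second moment computation of the kind familiar from signal detection \cite{IS}. We
combine it with leave-one-out, as used for coordinatewise iterations in \cite{BHX},
and with the generator form of Stein's method \cite{Bar}. The limiting process is
the known Gaussian one \cite{BMN,GTMKZ}.

\subsection{Explicit bounds for very tall matrices}

One might try to explain the experiments by showing that $SU$ is close to $G$. This
is possible, but only for much larger $n$.

\begin{theorem}\label{T3}
For all $m\ge2$ and all $U$ there is a coupling such that, for every seminorm
$\|\cdot\|_*$ on $\R^{m\times d}$,
\[
\E\|SU-G\|_*\le C\sqrt{m\ell}\,\log(mn)\ \E\|G\|_* ,
\]
where $C$ is an absolute constant. Conversely, if $8n\log(2m)\le md$, then
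$\E\|SU-G\|_F^2\ge\E\|G\|_F^2$ for every $U$ and every coupling.
\end{theorem}

The coupling uses the martingale embedding method of Eldan, Mikulincer and Zhai
\cite{EMZ}. For $\ell=O(d/n)$, the threshold is $n\approx md$ up to logarithms.

For compact convex $\K\ni0$, let $\mathcal T=U^T(A\K-y)$ and
$\|M\|_{\mathcal T}=\sup_{z\in\mathcal T}\|Mz\|$. If $\mathcal T$ has radius $R$ and
Gaussian width $\mathcal W$, then Chevet's inequality gives
$\E\|G\|_{\mathcal T}\le C(R+\mathcal W/\sqrt m)$. So Theorem~\ref{T3} bounds
$e=\|SU-G\|_{\mathcal T}$ with no restriction on $d/m$.

\begin{corollary}\label{C2}
If $\eta\|GU^TA\|^2\le2$, then
$\|x_k-x_k^G\|^2\le4k\eta\,e\,(2\|G\|_{\mathcal T}+e)$ for all $k$.
\end{corollary}

\section{Consequences for the numerical experiments}

We report no new experiments, and instead apply the theory to those of \cite{TGD}.

\subsection{The synthetic data}

The matrices in \cite{TGD} are Gaussian matrices with modified singular values, and
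the noise is Gaussian. Hence $U$ has the same range as an $n\times d$ standard
Gaussian matrix $Z$, and $\|U_I\|\le\|Z_I\|/s_{\min}(Z)$. Let $d=O(m)$ and $n\gg m$.
Standard singular value bounds and a union bound over $I$ give, with probability
tending to one,
\[
\ell_k\le C\,\frac{m+k\log(en/k)}{n}\qquad\text{for }k\in\{1,m\}.
\]
Since $\lceil m\ell\rceil\le m$, Theorem~\ref{T1} applies as soon as
$n\gg m\log^4m$, whatever the singular values.

For $d\asymp m$ and comparable leverage scores there are therefore three scales. The
trajectories agree on generic data from $n\approx d$, up to logarithms. They agree
on all such data exactly when $n\gg d^{3/2}$. The sketched matrices agree only from
$n\approx d^2$, up to logarithms.

\subsection{The trade-off between cost and sketch size}

The cost plotted in \cite{TGD} is the cost per iteration times the number of
iterations needed to reach a fixed accuracy, capped by a budget. Let $k_S(\epsilon)$
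be the first $k$ with $\|x_k-x^\star\|\le\epsilon$, capped at $T$, and define
$k_G(\epsilon)$ likewise. Under the coupling of Corollary~\ref{C1}, for any fixed
$\epsilon<\epsilon'$,
\[
k_S(\epsilon')\le k_G(\epsilon)\quad\text{and}\quad k_G(\epsilon')\le k_S(\epsilon)
\]
with probability tending to one. So at each fixed ratio $m/d$ the two cost curves
coincide, up to an arbitrarily small change in the target accuracy. This needs no
contraction assumption, and it includes sketch sizes near and below the recovery
threshold.

\section{Conclusion}

Whether gradient methods can distinguish a Count Sketch from a Gaussian sketch is
governed by the leverage of small sets of samples. The conditioning plays no role.
Under \eqref{eq:H}, exact Gaussian predictions for any fixed number of iterations
hold for a sketch computed in input sparsity time.

Theorem~\ref{T1} is asymptotic, keeps $T$ fixed and assumes $d=O(m)$. It does not
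cover discontinuous updates, such as the line search used in \cite{TGD}. Removing
these restrictions, and closing the logarithmic gap with Theorem~\ref{T2}(a), remain
open.

\section{Appendix}

We use four known results.
\begin{itemize}
\item[(F1)] \emph{Matrix Bernstein} \cite{Tro}. Let $Y_i$ be independent $D\times D$
matrices with $0\preceq Y_i\preceq\kappa I$ and $\sum\E Y_i=cI$. Then
$\|\sum Y_i-cI\|\le C(\sqrt{\kappa cL}+\kappa L)$ with probability at least
$1-2De^{-L}$.
\item[(F2)] \emph{Universality of the spectrum} \cite{BvH}. Let $Y$ be a sum of
independent centered symmetric $D\times D$ matrices of norm at most $R$. Put
$v^2=\|\E Y^2\|$ and $v_*^2=\sup_{\|a\|=\|b\|=1}\E\ip a{Yb}^2$. With probability at
least $1-De^{-L}$, the spectra of $Y$ and of a Gaussian matrix with the same
covariance are within Hausdorff distance
$C(v_*L^{1/2}+R^{1/3}v^{2/3}L^{2/3}+RL)$.
\item[(F3)] \emph{Regularization} \cite{LL}. A bounded $1$-Lipschitz function on a
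Euclidean space is uniformly within $\epsilon$ of a $1$-Lipschitz function whose
gradient is $C/\epsilon$-Lipschitz, with $C$ absolute.
\item[(F4)] \emph{Coupling} \cite[Chapter 11]{Dud}. Let $d_{BL}(V,V')$ be the
supremum of $|\E\varphi(V)-\E\varphi(V')|$ over $1$-Lipschitz $\varphi$ with
$|\varphi|\le1$. Then $V\simeq V'$ if and only if $d_{BL}(V,V')\to0$. The comparison
does not depend on the dimension.
\end{itemize}
Throughout, $g$ is a standard Gaussian vector of the appropriate dimension.

\subsection{Proof for Theorem \ref{T1}}

Constants may depend on $T$, $\Lambda$ and $\sup d/m$. After the first step they may
also depend on the fixed parameters $\theta$ and $\nu$ introduced there.

\subsubsection{Reduction}

Apply (F2) to the symmetric dilation of $SU=\sum_i\sigma_ie_{\pi(i)}u_i^T$, with
$R=\sqrt\ell$, $v=O(1)$, $v_*=O(m^{-1/2})$ and $L=4\log(m+d)$. Since
$\ell\log^4m\to0$, we get $\|W\|\le C_0$ outside an event of probability
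$O(m^{-3})$. When $\|W\|\le C_0$, the trajectory is bounded, and errors of size
$\epsilon$ in the recursion change it by at most $C\epsilon$. Composing $F_t$ with
the projection onto a large ball, we may therefore assume that $F_t$ is bounded.

Fix $\theta,\nu\in(0,1/4)$ and let $N=\lfloor(1-\theta)m\rfloor$. The
\emph{smoothing at scale $\nu$} of a map $F$ is $r\mapsto\E F(r+\nu g/\sqrt N)$.
Replace each $F_t$ by its smoothing. This is an error of size $C\nu$.

Next discard the last $m-N$ rows of $SU$, which form a matrix $M''$. The queries
$z_t$ of the resulting recursion depend only on the first $N$ rows of $S$. Given
these rows, $\E\|M''z_t\|^2=\|U_Iz_t\|^2$ with $I=\{i:\pi(i)>N\}$, and (F1) gives
$\E\|U_I\|^2\le\theta+o(1)$. The two changes together move the trajectory by at most
$C(\nu+\sqrt\theta)+o(1)$ in $d_{BL}$, where $C$ does not depend on $\theta$ or $\nu$.

Let $X_a/\sqrt m$ be the $a$th row of $SU$. Absorbing the factor $N/m$ into the maps,
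we now write
\[
W=\frac1N\sum_{a\le N}X_aX_a^T,\qquad \bW=I_T\otimes W,\qquad z=F(r),\qquad r=\bW z,
\]
where $F=(F_1,\dots,F_T)$ is bounded and smoothed. The event
$\Omega=\{\|W\|\le2C_0\}$ has probability $1-O(m^{-3})$.

We will show that \emph{$r$ is equivalent to a random vector whose law depends only
on $F$, $N$ and $d$}. This implies the theorem. Indeed, stack $j$ copies of
$U/\sqrt j$ to form $U'$. For fixed $m$, the Count Sketch of $U'$ converges in law to
$G$ as $j\to\infty$, by the central limit theorem. So if $j$ grows fast enough with
$m$, then $U'$ satisfies the hypotheses and its trajectory is equivalent to
$r(W_G)$. The claim, applied to $U$ and to $U'$, shows that the two original
trajectories are at distance at most $C(\nu+\sqrt\theta)+o(1)$. Now let
$\theta,\nu\to0$.

\subsubsection{One row given the others}

Condition on rows $2,\dots,N$ of $S$, and let $\mathcal R$ be the set of columns
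that vanish in these rows. Then
\[
X:=X_1=\sum_{i\in\mathcal R}\delta_i\sigma_iw_i,\qquad w_i=\sqrt m\,u_i ,
\]
where the $\delta_i$ are Bernoulli with mean $q=1/(m-N+1)\le1/(\theta m)$, and all
$\delta_i,\sigma_i$ are independent. The conditional covariance is
$\Sigma_X=q\sum_{i\in\mathcal R}w_iw_i^T$. Put $W^\circ=W-XX^T/N$.

Call the conditioning \emph{good} if $\|W^\circ\|\le2C_0$ and
$\|\Sigma_X-I\|\le C\sqrt{\ell\log m}$. Each $i$ lies in $\mathcal R$ independently
with probability $1/(mq)$. So by (F1), the event $\mathcal G$ that the conditioning
is good has probability $1-O(m^{-3})$. The next two lemmas concern the conditional
law of $X$, and are uniform over good conditionings. Put $\beta=\max(m\ell,\sqrt m)$.

\begin{lemma}\label{L1}
\emph{(a)} If $\|B\|\le C$, then $X^TBX/N=\tr B/N+o_P(1)$.

\emph{(b)} There is a deterministic $\tau\to\infty$ with $\tau^2\beta/m\to0$ such
that, for every fixed $c>0$,
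\[
\sup_{\|z\|=1}\E\big[\ip Xz^2\one\{|\ip Xz|>c\tau\}\big]\to0 .
\]

\emph{(c)} If $Y\ge0$ is a $C/\sqrt N$-Lipschitz function of $X$ and $\|z\|\le C$,
then $\E[\ip Xz^2Y]\le C(\|Y\|_{L^2}+\sqrt\ell)$.

\emph{(d)} There is an event $\mathcal E$ of probability $1-o(1)$ such that, for all
$j\ge1$ and every matrix $E$ with $O(m)$ rows and $\|E\|\le1$,
\[
\E\big[\|EX^{\otimes j}\|^2\one_{\mathcal E}\big]\le C\,j!\,16^j\,m\,\beta^{j-1}.
\]
\end{lemma}

\begin{proof}
(a) We may take $B$ symmetric. The mean of $X^TBX$ is $\tr(B\Sigma_X)=\tr B+o(N)$.
Separating the off-diagonal and diagonal terms gives
\[
\Var(X^TBX)\le2\|\Sigma_X^{1/2}B\Sigma_X^{1/2}\|_F^2+m\ell\|B\|^2\tr\Sigma_X=o(N^2).
\]

(b) Let $\gamma=\ell_{\lceil m\ell\rceil}$ and
$\kappa=\min(\ell,\sqrt\gamma/(m\ell))$. A minimum is at most the geometric mean, so
$\kappa\le\gamma^{1/4}/\sqrt m$. Hence $\kappa\beta\le\gamma^{1/4}\to0$. Since also
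$\beta/m\to0$, we can choose $\tau$ with $1+m\kappa\ll\tau^2\ll m/\beta$.

Let $x=Uz$ and $I=\{i:x_i^2>\kappa\}$. If $\kappa=\ell$, then $I$ is empty.
Otherwise $|I|\le m\ell/\sqrt\gamma$. In both cases
$\|x_I\|^2\le\lceil\gamma^{-1/2}\rceil\gamma\le2\sqrt\gamma$. Split $\zeta=\ip Xz$
into the contributions $\zeta'$ of $I$ and $\zeta''$ of its complement. Then
$\E\zeta'^2\le2\sqrt\gamma/\theta$ and $\E\zeta''^4\le12+2m\kappa$. The claim follows
from $\zeta^2\one\{|\zeta|>t\}\le4\zeta'^2+16\zeta''^4/t^2$.

(c) Let $\E_\sigma$ average over the signs, and let $V=\sum_i\delta_i\ip{w_i}z^2$.
Then $\E_\sigma\ip Xz^4\le3V^2$, so
\[
\E[\ip Xz^2Y]\le\sqrt3\,\E\big[V(\E_\sigma Y^2)^{1/2}\big]
\le\sqrt3\sum_iq\ip{w_i}z^2\,\E[Y^2\mid\delta_i=1]^{1/2}.
\]
Setting $\delta_i=1$ moves $X$ by at most $\sqrt{m\ell}$, and hence moves $Y$ by at
most $C\sqrt\ell$. The weights $q\ip{w_i}z^2$ sum to $z^T\Sigma_Xz\le C$.

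(d) Let $\mathcal E=\{\|X\|^2\le Cm,\ \max_i|\ip{w_i}X|\le8\beta\}$. The variable
$\ip{w_i}X$ is a sum of independent symmetric terms bounded by $\beta$, with total
variance at most $2\|w_i\|^2$. Bennett's inequality gives
\[
\Pp(|\ip{w_i}X|>8\beta)\le2\Big(\frac{2e\|w_i\|^2}{8\beta^2}\Big)^8
\le2\|w_i\|^2\beta^{-9}.
\]
The sum over $i$ is at most $2md\,m^{-9/2}\to0$. With (a), this shows
$\Pp(\mathcal E)\to1$.

Let $X'$ be an independent copy of $X$, with event $\mathcal E'$. Fix $X'$ in
$\mathcal E'$. Then $\ip X{X'}$ is a sum of independent symmetric terms bounded by
$8\beta$, with total variance at most $Cm\le C\beta^2$. Since $\cosh t\le1+t^2$ on
$[-1,1]$, we get $\E\cosh(\ip X{X'}/8\beta)\le1+Cm/\beta^2$. Hence
$\E\ip X{X'}^{2j}\le C(2j)!\,(8\beta)^{2j}m/\beta^2$. Finally, Cauchy--Schwarz in the
Frobenius inner product gives
\[
\E\big[\|EX^{\otimes j}\|^2\one_{\mathcal E}\big]
\le\|E^TE\|_F\,\big(\E[\ip X{X'}^{2j}\one_{\mathcal E}\one_{\mathcal E'}]\big)^{1/2}.
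\]
Now use $\|E^TE\|_F\le C\sqrt m$ and $\sqrt{(2j)!}\le2^jj!$.
\end{proof}

Call a map \emph{tame} if it is built by boundedly many compositions and
concatenations from two kinds of maps between spaces of dimension $O(N)$: linear maps
of bounded norm, and smoothings at fixed scales of maps with bounded Lipschitz
constant. The following estimates are uniform given these bounds.

\begin{lemma}\label{L2}
Let $P$ be tame and let $r$ be a fixed point. Let $B,B_1,\dots,B_k$ be boundedly many
fixed matrices of bounded norm, and put $\Delta_\xi=\sum_s\xi_sB_sX/N$.

\emph{(a)} $\|DP\|\le C$ and $\|DP(r)-DP(r')\|_F\le C\sqrt N\|r-r'\|$.

\emph{(b)} $\displaystyle\sup_{0<\|\xi\|\le C\tau}\frac{\sqrt N}{\|\xi\|}
\big\|P(r+\Delta_\xi)-P(r)-DP(r)\Delta_\xi\big\|=o_P(1)$.

\emph{(c)} If $\Delta=\Delta_\xi+o_P(N^{-1/2})$ for a random $\xi=O_P(1)$, then
$\|(DP(r+\Delta)-DP(r))BX\|=o_P(\sqrt N)$.
\end{lemma}

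\begin{proof}
Properties (a) and (b) hold for linear maps. They pass to concatenations, and also to
compositions, because $DP(r)\Delta_\xi$ has the same form as $\Delta_\xi$. So let $P$
be the smoothing at scale $\nu$ of a Lipschitz map $P_0$. Put
$\phi(g)=(\sqrt N/\nu)P_0(r+\nu g/\sqrt N)$, which is $C$-Lipschitz.

(a) We have $DP(r)=\E[\phi(g)g^T]$. Let $\phi'$ correspond to $r'$. Bessel's
inequality gives
$\|DP(r)-DP(r')\|_F^2\le\E\|\phi(g)-\phi'(g)\|^2\le CN\|r-r'\|^2$.

(b) The Hermite expansion of $\phi$ gives
$\E\phi(g+a)=\sum_{j\ge0}E_ja^{\otimes j}/\sqrt{j!}$, where $E_1=DP(r)$. For each
unit vector $e$, the Gaussian Poincar\'e inequality gives
$\sum_{j\ge1}\|E_j^Te\|^2=\Var\ip e{\phi(g)}\le C$. Thus $\|E_j\|\le C$ for $j\ge1$.
Taking $a=\sqrt N\Delta_\xi/\nu$, the supremum in (b) is at most
\[
\sum_{j\ge2}\frac{(C\tau/\nu)^{j-1}}{N^{j/2}\sqrt{j!}}\sum_{s_1,\dots,s_j}
\big\|E_j(B_{s_1}\otimes\dots\otimes B_{s_j})X^{\otimes j}\big\| .
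\]
By Lemma~\ref{L1}(d), its $L^2$ norm on $\mathcal E$ is at most
$\sum_{j\ge2}C^j(\tau^2\beta/m)^{(j-1)/2}$, which tends to zero.

(c) Here $P$ is again any tame map. By (a), we may assume $\Delta=\Delta_\xi$. Fix
$\epsilon>0$ and consider $P(r+\Delta+\epsilon BX/N)-P(r+\Delta)$. By (b), applied
with the additional matrix $B$, it equals $\epsilon DP(r)BX/N+o_P(N^{-1/2})$. By (a),
it also equals $\epsilon DP(r+\Delta)BX/N+O(\epsilon^2\|X\|^2N^{-3/2})$. Compare the
two expressions and let $\epsilon\to0$.
\end{proof}

\subsubsection{Two leave-one-out identities}

For a matrix $E$ with $T\times T$ blocks of size $d\times d$, let $\tr_NE$ be the
$T\times T$ matrix with entries $\tr(E_{ts})/N$. A $T\times T$ matrix acts on
$\R^{Td}$ through the time index. Let $\iota_s:\R^d\to\R^{Td}$ be the inclusion of
block $s$.

Add an external field $b$ to the recursion, so that $r(b)=\bW F(r(b))+b$ and
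$r=r(0)$. Put
\[
J=DF(r),\qquad R=Dr(0)=(I-\bW J)^{-1},\qquad\Theta=JR .
\]
For a tame $f:\R^{Td}\to\R^d$, define
\[
\hat\chi_s(f)=\tfrac1N\tr\big(Df(r)R\,\iota_s\big),\quad
\hat\chi=\tr_N\Theta,\quad\hat\Gamma=(I-\hat\chi)^{-1},\quad
\hat Q_{ts}=\ip{z_t}{z_s}.
\]
Note that $\hat\chi_{ts}=\hat\chi_s(F_t)$. The matrices $J$, $\Theta$ and $\hat\chi$
are strictly lower triangular in time. So the inverses are finite sums, and all these
quantities are bounded on $\Omega$.

\begin{lemma}\label{L3}
\emph{(a)} Let $B=DP(P'(r))$, where $P,P'$ are tame maps of $\R^{Td}$. Then
\[
\tr_N(\bW\Theta B)=\hat\Gamma\,\tr_N(\Theta B)+o_P(1).
\]
\emph{(b)} If $f$ is tame and bounded, then
\[
\E\one_\Omega\ip{r_t}{f(r)}=\E\one_\Omega\sum_s\Big[\hat\Gamma_{ts}\ip{z_s}{f(r)}
+(\hat\Gamma\hat Q\hat\Gamma^T)_{ts}\,\hat\chi_s(f)\Big]+o(1).
\]
\end{lemma}

\begin{proof}
A superscript $\circ$ denotes a quantity computed with $W^\circ$ in place of $W$.
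Under a good conditioning, the maps $b\mapsto r^\circ(b)$ and
$Z^\circ(b)=F(r^\circ(b))$ are fixed and tame. Put $\bX=I_T\otimes X$,
$\xi_t=\ip X{z_t}$ and $\zeta_t=\ip X{z^\circ_t}$. The first row acts as an external
field:
\[
r=r^\circ(b^*),\qquad b^*=\bX\xi/N .
\]
On $\Omega$ we have $\|X\|^2\le2C_0N$. Hence
$|\xi_t-\zeta_t|\le C\sum_{s<t}|\xi_s|$, and so $\|\xi\|\le C\|\zeta\|=O_P(1)$.

It follows that $\|r-r^\circ(0)\|=O_P(N^{-1/2})$. By Lemma~\ref{L2}(a), each of $J$,
$Df(r)$ and $B$ is within $O_P(1)$ of its $\circ$ version in Frobenius norm, and the
same is true of $W$. Therefore all normalized traces and inner products on the right
sides of (a) and (b) are within $o_P(1)$ of their $\circ$ versions.

(a) Write $z(b)=F(r(b))$. Differentiating $z(b)=Z^\circ(b+\bX\bX^Tz(b)/N)$ at $b=0$
and multiplying by $\bX^T$ gives
\[
\bX^T\Theta=\big(I-\bX^TDZ^\circ(b^*)\bX/N\big)^{-1}\bX^TDZ^\circ(b^*).
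\]
Multiply on the right by $B\bX/N$. By Lemma~\ref{L2}(b), applied to
$b\mapsto P'(r^\circ(b))$, the displacement $P'(r)-P'(r^\circ(0))$ has the form
required in Lemma~\ref{L2}(c). So we may replace $B\bX$ by $B^\circ\bX$. By
Lemma~\ref{L2}(c) again, we may then replace $DZ^\circ(b^*)$ by
$\Theta^\circ=DZ^\circ(0)$ in both places. Lemma~\ref{L1}(a) now gives
\[
\bX^T\Theta B\bX/N=\hat\Gamma^\circ\tr_N(\Theta^\circ B^\circ)+o_P(1)
=\hat\Gamma\tr_N(\Theta B)+o_P(1).
\]
Both ends are bounded on $\Omega$, so the error tends to zero in $L^1$ on $\Omega$.
The rows are exchangeable, and the average of the left side over the $N$ rows is
$\tr_N(\bW\Theta B)$.

(b) By exchangeability, the left side equals $\E[\one_\Omega\,\xi_t\ip X{f(r)}]$. The
integrands below are bounded by $C\|X\|^2$. The variance computation in
Lemma~\ref{L1}(a), made without conditioning, gives $\E\|X\|^4=O(m^2)$. So we may
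pass between the events $\Omega$, $\Omega\cap\mathcal G$ and $\mathcal G$ at a cost of
$o(1)$.

For $f'\in\{f,F_1,\dots,F_T\}$, consider
\[
\sup_{0<\|a\|\le C\tau}\frac1{\|a\|}\Big|\big\langle X,\,
f'(r^\circ(\bX a/N))-f'(r^\circ(0))\big\rangle-\sum_s\hat\chi^\circ_s(f')a_s\Big|,
\]
and let $Y$ be the sum of these $T+1$ suprema. On the ball $\|X\|\le C\sqrt N$, the
function $Y$ is bounded and $C/\sqrt N$-Lipschitz. Extend it outside the ball by
projection. By Lemmas~\ref{L2}(b) and \ref{L1}(a), $\|Y\|_{L^2}\to0$.

Put $\zeta_f=\ip X{f(r^\circ(0))}$. On $\Omega\cap\mathcal G$, when
$\|\zeta\|\le\tau$, we can take $a=\xi$ and obtain
\[
\xi=\zeta+\hat\chi^\circ\xi+O(Y\|\zeta\|),\qquad
\ip X{f(r)}=\zeta_f+\sum_s\hat\chi^\circ_s(f)\xi_s+O(Y\|\zeta\|).
\]
When $\|\zeta\|>\tau$, the same relations hold with errors $O(\|\zeta\|)$. Hence
\[
\xi_t\ip X{f(r)}=(\hat\Gamma^\circ\zeta)_t
\Big(\zeta_f+\sum_s\hat\chi^\circ_s(f)(\hat\Gamma^\circ\zeta)_s\Big)
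+O\Big(\|\zeta\|\,(\|\zeta\|+|\zeta_f|)\,(Y+\one\{\|\zeta\|>\tau\})\Big).
\]
The error has expectation $o(1)$, by Lemma~\ref{L1}(b),(c) and Cauchy--Schwarz. The
main term is a product of two linear forms in $X$ with fixed bounded coefficients.
Since $\|\Sigma_X-I\|\to0$, its conditional expectation is the $\circ$ version of the
sum in (b), up to $o(1)$. Bounded convergence removes the superscripts.
\end{proof}

\subsubsection{Identification of the limit}

We define deterministic $T\times T$ matrices $\chi,\Gamma,Q,\Sigma$. Given a lower
triangular $\Gamma$, let $\rho(h)$ be the solution of $\rho=\Gamma F(\rho)+h$, and
put $Z(h)=F(\rho(h))$. With $h^*\sim\mathcal N(0,\Sigma\otimes I_d/N)$, we require
\[
\chi=\E\tr_NDZ(h^*),\quad\Gamma=(I-\chi)^{-1},\quad
Q_{ts}=\E\ip{Z_t(h^*)}{Z_s(h^*)},\quad\Sigma=\Gamma Q\Gamma^T .
\]
The map $Z_t$ involves only $h_1,\dots,h_{t-1}$ and the first $t-1$ rows of $\Gamma$.
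So these equations determine the leading $t\times t$ blocks recursively. The matrices
are bounded and depend only on $F$, $N$ and $d$, and $\rho$ is tame.

Put $h=r-\Gamma F(r)$, so that $r=\rho(h)$. We prove $h\simeq h^*$ by induction on
$T$. This gives $r\simeq\rho(h^*)$, which is the claim made in the reduction.

By the induction hypothesis, which is empty for $T=1$, the first $T-1$ blocks of $h$
and $h^*$ are equivalent. The functions $\ip{Z_t}{Z_s}$ and $\tr_NDZ$ depend only on
these blocks. They are $C$-Lipschitz, the second by Lemma~\ref{L2}(a). Gaussian
concentration therefore gives
\begin{equation}\label{eq:conc}
\hat Q=Q+o_P(1),\qquad\tr_NDZ(h)=\chi+o_P(1).
\end{equation}

We have $D\rho(h)=(I-\Gamma J)^{-1}$, and hence
$R-D\rho(h)=D\rho(h)(\bW-\Gamma)\Theta$. For a tame $f$, apply Lemma~\ref{L3}(a) with
$B=\iota_s\,D(f\circ\rho)(h)$. This gives
\begin{equation}\label{eq:resp}
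\hat\chi_s(f)-\tfrac1N\tr\big(D(f\circ\rho)(h)\,\iota_s\big)
=\tr\big[(\hat\Gamma-\Gamma)\tr_N(\Theta B)\big]+o_P(1).
\end{equation}
Take $f=F_t$. Only the first $t-1$ block columns of $B$ are then nonzero. So the
right side involves only the first $t-1$ rows of $\hat\Gamma-\Gamma$. These rows of
$\hat\Gamma$ and $\Gamma$ are the same polynomials in the first $t-1$ rows of
$\hat\chi$ and $\chi$. Using \eqref{eq:conc} and induction on $t$, we conclude that
$\hat\chi=\chi+o_P(1)$ and $\hat\Gamma=\Gamma+o_P(1)$. Consequently the left side of
\eqref{eq:resp} is $o_P(1)$ for every tame $f$.

Now let $\psi:\R^{Td}\to\R$ have a bounded tame gradient. Apply Lemma~\ref{L3}(b) to
$f(r)=\nabla_t\psi(r-\Gamma F(r))$, for which $f\circ\rho=\nabla_t\psi$, and sum over
$t$. The result is
\begin{equation}\label{eq:stein}
\E[\one_\Omega\,\mathcal L\psi(h)]\to0,\qquad
\mathcal L\psi(h)=\frac1N\sum_{t,s}\Sigma_{ts}\tr\nabla^2_{ts}\psi(h)-\ip h{\nabla\psi(h)}.
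\end{equation}
Here $\mathcal L$ is the Ornstein--Uhlenbeck generator whose invariant law is that of
$h^*$.

Let $\varphi$ be bounded by $1$ and $1$-Lipschitz; it may depend on $m$. Fix
$\epsilon>0$. Apply (F3) and then smooth at scale $\epsilon$. This gives a function
$\tilde\varphi$ with $|\tilde\varphi-\varphi|\le C\epsilon$. Put
\[
\psi_v(h')=\E\tilde\varphi\big(e^{-v}h'+\sqrt{1-e^{-2v}}\,h^*\big),\qquad v\ge0 .
\]
Then $\partial_v\psi_v=\mathcal L\psi_v$. For fixed $v$, the map $\nabla\psi_v$ is the
smoothing at scale $\epsilon e^v$ of a bounded Lipschitz map, so \eqref{eq:stein}
applies to $\psi_v$. Moreover $|\mathcal L\psi_v(h)|\le C_\epsilon e^{-v}$ on
$\Omega$. Dominated convergence gives
\[
\E\big[\one_\Omega\big(\E\tilde\varphi(h^*)-\tilde\varphi(h)\big)\big]
=\int_0^\infty\E[\one_\Omega\,\mathcal L\psi_v(h)]\,dv\to0 .
\]
Since $\epsilon$ and $\varphi$ were arbitrary, $d_{BL}(h,h^*)\to0$. By (F4), this
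completes the induction and the proof. \qed

\subsection{Proof for Theorem \ref{T2}}

For any event $\mathcal A$, Jensen's inequality gives
$\|\E[g\mid\mathcal A]\|^2\le2\log(1/\Pp(\mathcal A))$. So if $V$ is a discrete random
vector with Shannon entropy $H(V)$, then under every coupling
\begin{equation}\label{eq:ent}
\E\ip gV\le\sqrt{2H(V)\,\E\|V\|^2}.
\end{equation}

(a) Choose a unit vector $z$ and a set $I$ with $|I|\le k$ such that $x=Uz$ satisfies
$\|x_I\|^2\ge c$, for a constant $c>0$. Put
$c_{ij}=\sigma_i\sigma_j\one\{\pi(i)=\pi(j)\}$. Then $Wz-z=V_1+V_2$, where
\[
V_1=\sum_{i\in I}\sum_{j\ne i}c_{ij}x_iu_j,\qquad
V_2=\sum_{i\notin I}\sum_{j\ne i}c_{ij}x_iu_j .
\]
The $c_{ij}$ have variance $1/m$ and are uncorrelated for distinct unordered pairs.
Hence $\E\|V_1\|^2\le(d+1)/m$ and $\E\|V_2\|^2\le((1-c)d+1)/m$. Also
$H(c_{ij})\le\log(2em)/m$, so $H(V_1)\le kn\log(2em)/m=o(m)$. Apply \eqref{eq:ent} to
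$V_1$ and Cauchy--Schwarz to $V_2$. Under every coupling,
\[
\E\ip{g/\sqrt m}{Wz-z}\le\sqrt{1-c}\;d/m+o(1).
\]

On the other hand, conditioning on $Gz$ shows that $W_Gz\simeq z+g/\sqrt m$. If
$Wz\simeq W_Gz$, then under some coupling $\ip{g/\sqrt m}{Wz-z}=d/m+o_P(1)$. This
variable is bounded in $L^{3/2}$, so its mean would be $d/m+o(1)$. Since $d\asymp m$,
this is a contradiction.

(b) Let $s=\lceil c\sqrt m\rceil$, $d=m$ and $n=sd$. Let the columns of $A=U$ be the
normalized indicators of $d$ disjoint blocks of size $s$. Take $x^\star=e_1$,
$y=Ax^\star$, $\eta=1$ and
\[
\K=\{x:\ |x_j|\le b/s\text{ for all }j\ge2\},\qquad b=ce^{-c^2}/2 .
\]
The first iterate is $\mathcal P_\K(We_1)$, and its squared error is
\[
(W_{11}-1)^2+\sum_{j\ge2}\min(W_{j1}^2,\,b^2/s^2).
\]
For both sketches the first term is $o_P(1)$.

For the Count Sketch, condition on the buckets of the first block. Each other block
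avoids these buckets independently, with probability at least
$(1-s/m)^s\to e^{-c^2}$, and in that case $W_{j1}=0$. So the squared error is at most
$(b/c)^2(1-e^{-c^2})+o_P(1)$.

For the Gaussian sketch, given the first column of $G$, the entries $(W_G)_{j1}$ are
independent $\mathcal N(0,(W_G)_{11}/m)$. Each has magnitude below $b/s$ with
probability at most $b/c+o_P(1)$. So the squared error is at least
$(b/c)^2(1-e^{-c^2}/2)-o_P(1)$. \qed

\subsection{Proofs for the explicit bounds}

\subsubsection{Proof for Theorem \ref{T3}}

Let $s_i$ be the $i$th column of $S$. Observe $ts_i+B_i(t)$, where the $B_i$ are
independent Brownian motions in $\R^m$. Let $a_i(t)$ and $C_i(t)$ be the conditional
mean and covariance of $s_i$. The filtering equation is $da_i=C_i\,d\tilde B_i$, with
independent Brownian motions $\tilde B_i$, and $0\preceq C_i\preceq I$. By symmetry
under signed permutations, $\E C_i(t)^2=c(t)I$. By the It\^o isometry,
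$\int_0^\infty c(t)\,dt=1/m$.

The martingale $\sum_ia_i(t)\otimes u_i$ converges to $SU$, and its quadratic
variation has density $Q_t=\sum_iC_i(t)^2\otimes u_iu_i^T$. On an enlarged space we
can therefore write $SU=\int_0^\infty Q_t^{1/2}dB_t$ for a Brownian motion $B$ in
$\R^{md}$. Define $G=\int_0^\infty\sqrt{c(t)}\,dB_t$, which has the required law. Then
\[
SU-G=\int_0^\infty D_t\,dB_t,\qquad D_t=Q_t^{1/2}-\sqrt{c(t)}\,I,\qquad\|D_t\|\le1 .
\]

Let $L=C_1\log(mn)$, with $C_1$ a large absolute constant. We have
$|\sqrt\lambda-\sqrt c|\le\min(|\lambda-c|/\sqrt c,\sqrt{|\lambda-c|})$. So for each
$t$, (F1) gives $\|D_t\|\le\epsilon:=C\sqrt{\ell L}$ with probability at least
$1-2mde^{-L}$. Put
\[
D'_t=D_t\one\{\|D_t\|\le\epsilon\},\qquad E_1=\int_0^LD'_t\,dB_t,\qquad E_2=SU-G-E_1 .
\]

Let $B'$ be an independent Brownian motion. Adding
$\int_0^L(\epsilon^2I-D_t'^2)^{1/2}dB'_t$ to $E_1$ gives a
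$\mathcal N(0,\epsilon^2LI)$ vector, by L\'evy's characterization. The added term has
conditional mean zero. Jensen's inequality yields
\[
\E\|E_1\|_*\le\epsilon\sqrt{Lm}\;\E\|G\|_*=C\sqrt{m\ell}\,L\;\E\|G\|_* .
\]

At time $L$, the maximum likelihood estimate of $s_i$ is wrong with probability at
most $2me^{-L/4}$. Hence
$m\int_L^\infty c(t)\,dt=\E\|s_i-a_i(L)\|^2\le8me^{-L/4}$. Since
$\E\|D_t\|_F^2\le4md\,c(t)$, we get
\[
\E\|E_2\|_F^2\le2L(md)^2e^{-L}+32md\,e^{-L/4}\le1/n\le\ell .
\]
Every seminorm satisfies $\|E\|_*\le\sqrt{\pi m/2}\,\|E\|_F\,\E\|G\|_*$, as one sees
by conditioning $G$ on $\ip GE$. This bounds $\E\|E_2\|_*$ and proves the first
assertion.

For the converse, note that $H(SU)\le n\log(2m)$ and
$\E\|SU\|_F^2=\E\|G\|_F^2=d$. By \eqref{eq:ent},
$\E\ip G{SU}\le\sqrt{2nd\log(2m)/m}\le d/2$. Hence $\E\|SU-G\|_F^2\ge d$. \qed

\subsubsection{Proof for Corollary \ref{C2}}

Put $\epsilon=e(2\|G\|_{\mathcal T}+e)$. Then $|\ip z{(W-W_G)z'}|\le\epsilon$ for all
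$z,z'\in\mathcal T$. Let $\Delta_k=x_k-x_k^G$ and $H=A^TUW_GU^TA$, so that
$\|I-\eta H\|\le1$. Since $\mathcal P_\K$ is firmly nonexpansive,
\begin{align*}
\|\Delta_{k+1}\|^2&\le\ip{\Delta_{k+1}}{(I-\eta H)\Delta_k}
-\eta\ip{U^TA\Delta_{k+1}}{(W-W_G)U^T(Ax_k-y)}\\
&\le\|\Delta_{k+1}\|\,\|\Delta_k\|+2\eta\epsilon .
\end{align*}
The last step uses that $U^TA\Delta_{k+1}$ is a difference of two points of
$\mathcal T$. Hence $\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2+4\eta\epsilon$, and
$\Delta_0=0$. \qed

\end{document}
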